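\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Parallel Vector Quantization with Random Convex Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $K$ channels quantizes the same block of $n$ samples with its own independent draw from one translation-invariant distribution of partitions into convex cells. The outputs are entropy coded jointly and decoded to the centroid. For dithered uniform scalar quantizers, Goyal showed that the high-rate distortion exceeds that of the best scalar quantizer by a factor tending to about $2.58$ as $K$ grows. Here the smallest high-rate gap to the Shannon lower bound over the whole class is determined, up to absolute constant factors, for all $n\ge2$ and $K\ge1$. It is $\min\{K(\ln n)/n,\sqrt{(\ln n)/n}\}$ nats per sample, where the common design may depend on $K$. The penalty for lack of coordination thus vanishes with the block length, uniformly in the number of channels. For $n=1$, Goyal's values are shown to be exactly optimal in the class. When all cells are translates of one convex body, as with a dithered lattice, the gap can vanish only if $K=o(n)$.
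\end{abstract}

\section{Introduction}

How much must be lost when $K$ identical quantizers describe the same input with no common origin and no agreement on their roles? Goyal~\cite{Goyal} analyzed one such system, made of uniform scalar quantizers with step size $\Delta$ and independent uniform offsets. His two theorems give the mean-squared error (MSE) and the expected log-length of the joint cell $C$ that contains the input:
\begin{equation}\label{eq:goyal}
 D=\frac{\Delta^2}{2(K+1)(K+2)},\qquad \E\ln|C|=\ln\Delta+1-H_K,
\end{equation}
where $H_K=\sum_{k=1}^K1/k$. With joint entropy coding or Slepian--Wolf coding~\cite{SW}, the high-rate distortion exceeds that of the best scalar quantizer by a factor that tends to $6e^{-2(1-\gamma)}\approx2.58$, where $\gamma$ is the Euler--Mascheroni constant. The corresponding gap to the Shannon lower bound is about $0.650$ nats, or $0.937$ bits, per sample.

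We keep the channels independent, identically distributed and translation invariant, and we keep their cells convex. Subject to this, they may be any random quantizers of blocks of $n$ samples, and their common distribution may depend on $K$. Let $L^*(n,K)$ be the smallest high-rate gap to the Shannon lower bound with centroid decoding, in nats per sample. The main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that, for all $n\ge2$ and $K\ge1$,
\begin{equation}\label{eq:main}
 c\,\min\left\{\frac{K\ln n}{n},\sqrt{\frac{\ln n}{n}}\right\}
 \ \le\ L^*(n,K)\ \le\
 (1+o(1))\min\left\{\frac{K\ln n}{2n},\sqrt{\frac{\ln n}{2n}}\right\}.
\end{equation}
Here $c>0$ is an absolute constant, and the $o(1)$ term depends only on $n$. The factor $2.58$ is therefore replaced by $1+O(\sqrt{(\ln n)/n})$ for every $K$, even relative to the Shannon lower bound, and no smaller order is possible uniformly in $K$.

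For fixed $K$, a vanishing gap follows readily from the near-Gaussian noise of good lattice quantizers~\cite{ZF}. The uniformity in $K$ cannot be obtained that way: we show that dithered copies of any one lattice have a gap bounded away from zero once $K\ge n$. In the construction behind \eqref{eq:main}, each channel instead chooses at random between a fine quantizer and a very coarse one. The gap then stops growing, up to constant factors, when $K$ reaches $\sqrt{n/\ln n}$.

Section~\ref{sec:model} defines the loss and shows that \eqref{eq:goyal} is optimal for $n=1$. Section~\ref{sec:upper} gives the construction, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:lattice} treats quantizers with one cell shape. Section~\ref{sec:discussion} describes related work and what remains open.

\section{Random Quantizers and Their Loss}\label{sec:model}

A \emph{channel} is a random, locally finite partition $Q$ of $\R^n$ into convex cells with nonempty interiors, whose distribution is invariant under translations. Cells may be unbounded. We write $Q(x)$ for the cell containing $x$ and $|A|$ for the volume of a set $A$.

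Let $Q_1,\ldots,Q_K$ be independent copies of a channel, all known to the decoder. The joint cell of the origin is
\[
 C=Q_1(0)\cap\cdots\cap Q_K(0).
\]
Write $C=S-U$, where the \emph{shape} $S$ has its centroid at the origin. Then $U$ is the error of the centroid decoder. The \emph{distortion} and \emph{loss} are
\begin{equation}\label{eq:loss}
 D=\frac1n\E\|U\|^2,\qquad L=\frac12\ln(2\pi eD)-\frac1n\E\ln|C|.
\end{equation}
We set $D=\infty$ if $C$ is unbounded with positive probability, and $L=\infty$ if $D=\infty$. The loss is unchanged by scaling. Its infimum over all channels is $L^*(n,K)$.

Translation invariance has three standard consequences, which are derived in the Appendix. They do not require the channels to be identically distributed.
\begin{itemize}
\item[(P1)] Given $S$, the error $U$ is uniform on $S$. In particular, $\E U=0$.
\item[(P2)] No decoder that commutes with translations has a smaller MSE than the centroid decoder.
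\item[(P3)] If further channels cut $C$ into $N_{\rm p}$ pieces, they decrease $\E\ln|C|$ by at most $\E\ln N_{\rm p}$.
\end{itemize}

To interpret a finite $L$, let $X$ be independent of the channels, with finite variance and finite differential entropy $h(X)$. Its joint cell has the form $X-U+S$, where $(S,U)$ is distributed as above and is independent of $X$. By (P1), the centroid $X-U$ has conditional density $y\mapsto P_X(y+S)/|S|$ given $S$. Hence the entropy of the outputs is
\begin{equation}\label{eq:entropy}
 H\bigl(Q_1(X),\ldots,Q_K(X)\mid Q_1,\ldots,Q_K\bigr)=h(X-U\mid S)-\E\ln|S|.
\end{equation}
Now scale the channels by $\Delta\to0$, so that the MSE is $\Delta^2D$. We have $h(X)\le h(X-\Delta U\mid S)\le h(X-\Delta U)$. The last term tends to $h(X)$, since entropy is upper semicontinuous under weak convergence with convergent second moments (compare~\cite{LZ}). The rate per sample therefore exceeds the Shannon lower bound $h(X)/n-\frac12\ln(2\pi e\Delta^2D)$ by $L+o(1)$.

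For $n=1$, a channel is a stationary set of thresholds, and \eqref{eq:goyal} cannot be improved.

\begin{theorem}\label{thm:scalar}
For every $K\ge1$,
\begin{equation}\label{eq:scalar}
 L^*(1,K)=\frac12\ln\frac{\pi e}{(K+1)(K+2)}+H_K-1 .
\end{equation}
Moreover, $K$ independent copies of a scalar channel with an average of $1/\Delta$ thresholds per unit length have $D\ge\Delta^2/(2(K+1)(K+2))$. The dithered uniform quantizer attains both values.
\end{theorem}

\begin{IEEEproof}
Assume $D<\infty$. Let $V_k$ be the first positive threshold of $Q_k$, and let $V=\min_kV_k$. By (P1), $V$ is $|C|$ times an independent uniform variable on $[0,1]$. Thus $D=\E V^2/4$ and $\E\ln|C|=\E\ln V+1$.

Let $F$ be the distribution function of $V_1$. By stationarity, $F(x+s)-F(x)$ is the probability that $(-x,0]$ contains no threshold while $(0,s]$ contains at least one. This is nonincreasing in $x$, so $F$ is concave on $[0,\infty)$, with $F(0)=0$. It follows that $r(u)=F^{-1}(u)/u$ is nondecreasing on $(0,1)$.

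The variable $V$ is distributed as $Br(B)$, where $B$ is the minimum of $K$ independent uniform variables. Chebyshev's association inequality and then Jensen's inequality give
\[
 \E V^2\ \ge\ \E B^2\;\E\, r(B)^2\ \ge\ \E B^2\,\exp(2\E\ln V-2\E\ln B).
\]
Since $\E B^2=2/((K+1)(K+2))$ and $\E\ln B=-H_K$, the loss is at least \eqref{eq:scalar}. If the threshold density is $1/\Delta$, then $F(x)\le x/\Delta$, so $r\ge\Delta$ and the bound on $D$ follows. Attainment is \eqref{eq:goyal}.
\end{IEEEproof}

Two simple bounds will cover small block lengths. Quantizing each coordinate separately gives $L^*(n,K)\le L^*(1,K)$, which is bounded in $K$. In the other direction, a ball has the least second moment among sets of given volume. With $v_n$ the volume of the unit ball, Jensen's inequality gives the sphere bound~\cite{Zador}
\begin{equation}\label{eq:sphere}
 L^*(n,K)\ \ge\ \frac12\ln\frac{2\pi e}{(n+2)v_n^{2/n}}\ >\ 0 .
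\end{equation}
The last inequality is strict because the uniform distribution on a ball is not Gaussian.

\section{Parallel Quantizers with Random Resolution}\label{sec:upper}

We first bound the cost of running $N$ copies of a good channel.

\begin{lemma}\label{lem:copies}
Suppose that a channel used alone has distortion $1$ and loss at most $\kappa/n$. Then $N\ge1$ independent copies satisfy
\[
 D\le\frac1N,\qquad \E\ln|C|\ge\frac n2\ln\frac{2\pi e}{N}-N\kappa .
\]
In particular, their loss is at most $N\kappa/n$.
\end{lemma}

\begin{IEEEproof}
Write $Q_k(0)=S_k-U_k$. The $U_k$ are independent and centered, so averaging the $N$ centroids gives MSE $1/N$. Now (P2) gives the first bound.

Given the shapes, the density of $W=(U_2-U_1,\ldots,U_N-U_1)$, evaluated at $W$, is
\[
 \int\prod_{k=1}^N\frac{\one\{U_k+y\in S_k\}}{|S_k|}\,dy=\frac{|C|}{\prod_k|S_k|}.
\]
Thus $\E\ln|C|=N\E\ln|S_1|-h(W\mid S_1,\ldots,S_N)$. If $\Sigma$ is the covariance of $U_1$, the covariance of $W$ has determinant $N^n(\det\Sigma)^{N-1}$. This is at most $N^n$ because $\operatorname{tr}\Sigma=n$. Hence $h(W)\le\frac n2\ln((2\pi e)^{N-1}N)$. Together with $\E\ln|S_1|\ge\frac n2\ln(2\pi e)-\kappa$, this gives the second bound.
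\end{IEEEproof}

\begin{theorem}\label{thm:upper}
There is a sequence $\eta_n\to0$ such that, for all $n\ge2$ and $K\ge1$,
\[
 L^*(n,K)\le(1+\eta_n)\min\left\{\frac{K\ln n}{2n},\sqrt{\frac{\ln n}{2n}}\right\}.
\]
\end{theorem}

\begin{IEEEproof}
Since $L^*(n,K)$ is bounded, it suffices to consider large $n$.

\emph{The fine channel.} Take the Voronoi partition of a Poisson process of unit intensity, which is a random codebook as in~\cite{Zador}. The distance from the origin to the nearest codeword exceeds $t$ with probability $\exp(-v_nt^n)$. By (P2),
\[
 nD\le\Gamma(1+2/n)\,v_n^{-2/n}\le v_n^{-2/n}.
\]
The mean of $1/|C|$ is the number of cells per unit volume~\cite[Sect.~10.4]{SchW}, which is $1$. So $\E\ln|C|\ge0$ by Jensen's inequality. Using $v_n=\pi^{n/2}/\Gamma(1+n/2)$ and Stirling's bound,
\[
 nL\le\frac n2\ln\frac{2e}{n}+\ln\Gamma\Bigl(1+\frac n2\Bigr)
 \le\frac12\ln(\pi n)+\frac1{6n}\le\kappa:=\frac12\ln(4n).
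\]
Scale this channel to have distortion $1$, and call it \emph{fine}.

Lemma~\ref{lem:copies} gives $L^*(n,K)\le K\kappa/n$ for every $K$, which is the first bound in the minimum. Put
\[
 \mu=\sqrt{n/(2\ln n)} .
\]
For $K<\mu$ the first bound is the smaller of the two, so assume $K\ge\mu$.

\emph{The design.} Each channel is fine with probability $\mu/K$. Otherwise it is \emph{coarse}: it applies a uniform scalar quantizer with step $\Delta_0=4Kn^{5/2}$ to each coordinate, with independent uniform offsets. The number $N$ of fine channels is binomial with mean $\mu$. We condition on which channels are fine; this preserves translation invariance.

Suppose $N\ge1$, and let $C_{\rm f}$ be the joint cell of the fine channels. We bound its diameter by that of one fine cell. If $x$ lies in the shape $S_1$ of that cell, then $S_1$ contains $(1-1/n)S_1+x/n$. This subset has centroid $x/n$ and at least a quarter of the volume, so $\E[\|U_1\|^2\mid S_1]\ge\|x\|^2/(4n^2)$. Consequently $\E\operatorname{diam}C_{\rm f}\le4n^{3/2}$.

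If $N_j$ coarse thresholds in coordinate $j$ meet $C_{\rm f}$, then $C_{\rm f}$ is cut into at most $\prod_j(1+N_j)$ pieces. The expected logarithm of this number is at most
\[
 \sum_{j=1}^n\E N_j\le\frac{nK\,\E\operatorname{diam}C_{\rm f}}{\Delta_0}\le1 .
\]
By Lemma~\ref{lem:copies}, (P2) and (P3), the conditional distortion is at most $1/N$, and the conditional mean of $\ln|C|$ is at least $\frac n2\ln(2\pi e/N)-N\kappa-1$.

If $N=0$, then \eqref{eq:goyal} applies to each coordinate. The conditional distortion is at most $8n^5$. Since $H_K-1\le\ln K$, the conditional mean of $\ln|C|$ is at least $n\ln(4n^{5/2})\ge\frac n2\ln(2\pi e)$.

\emph{Averaging.} With $N^+=\max\{N,1\}$, the two cases give
\[
 D\le\E\frac1{N^+}+8n^5e^{-\mu},\qquad
 \E\ln|C|\ge\frac n2\E\ln\frac{2\pi e}{N^+}-\mu\kappa-1 .
\]
Let $\psi(x)=1/x-1+\ln x$. Using $\ln(\mu D)\le\mu D-1$ in \eqref{eq:loss},
\[
 nL\le\frac n2\Bigl(\E\psi(N^+/\mu)+8\mu n^5e^{-\mu}\Bigr)+\mu\kappa+1 .
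\]
For $s\ge-\frac12$ we have $\psi(1+s)\le s^2/2+O(|s|^3)$. The event $N<\mu/2$ has probability at most $e^{-\mu/8}$, and on it $\psi(N^+/\mu)\le\mu$. Also $\E(N-\mu)^2\le\mu$ and $\E(N-\mu)^4\le3\mu^2+\mu$. Therefore, uniformly in $K\ge\mu$,
\begin{equation}\label{eq:balance}
 nL\le\frac n{4\mu}+\mu\kappa+O\bigl(n\mu^{-3/2}\bigr)=(1+o(1))\sqrt{\frac{n\ln n}2},
\end{equation}
which is the second bound.
\end{IEEEproof}

The two main terms of \eqref{eq:balance} pull in opposite directions. Each fine channel is charged about $\frac12\ln n$ nats per block, which favors a small $\mu$. The number of fine channels is random, and its fluctuations are charged about $n/(4\mu)$ nats. The next section shows that every channel faces this conflict.

\section{Lower Bound for Convex Cells}\label{sec:lower}

A general channel has no fine and coarse modes to count. We measure its contribution instead by how much it reveals about a Gaussian test input. The following lemma shows that a logarithmic part of this information is always unavailable for moving the conditional mean. It is proved in the Appendix, and it is the only place where this section uses convexity.

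\begin{lemma}\label{lem:gauss}
Let $\nu$ be the distribution $\mathcal N(0,\varepsilon I)$ conditioned on a convex set of positive volume, and let $m$ be its mean. For every $\theta\in\R^n$,
\begin{equation}\label{eq:subg}
 \int e^{\ip{\theta}{x-m}}\,\nu(dx)\le e^{\varepsilon\|\theta\|^2/2},\qquad
 \int\ip{\theta}{x-m}^2\,\nu(dx)\le\varepsilon\|\theta\|^2 .
\end{equation}
If $\nu(A)=e^{-t}>0$ and $m_A$ is the mean of $\nu$ conditioned on $A$, then
\begin{equation}\label{eq:shift}
 \frac{\|m_A-m\|^2}{2\varepsilon}\le t-\frac1{24}\ln(1+t).
\end{equation}
\end{lemma}

Fix $K$ and a channel with finite loss, scaled so that the $K$ copies together have $D=1$. Put $\ell=nL$. For a parameter $\varepsilon>0$, put
\[
 M=n\varepsilon/2,\qquad b=\ell+n\varepsilon^2 .
\]
Let $X\sim\mathcal N(0,\varepsilon I)$ be independent of $2K$ independent copies $Q_1,\ldots,Q_K,Q_1',\ldots,Q_K'$ of the channel. Let $\F_j$ be generated by $Q_1,\ldots,Q_j$ and the cells $Q_1(X),\ldots,Q_j(X)$, and let $m_j=\E[X\mid\F_j]$.

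Write $\F=\F_{K-1}$ and $m=m_{K-1}$, and let $\nu$ be the conditional distribution of $X$ given $\F$. It is a Gaussian conditioned on a convex set, so Lemma~\ref{lem:gauss} applies to it. Define
\[
 J_k=-\ln\nu\bigl(Q_k'(X)\bigr),\qquad J=J_1+\cdots+J_K .
\]
Given $\F$ and $X$, the $J_k$ are nonnegative, independent and identically distributed.

\begin{lemma}\label{lem:key}
If $\varepsilon\le\frac12$ and $n\varepsilon^2\ge1$, then
\begin{align}
 K\,\E\ln(1+J_1)&\le48b,\label{eq:A}\\
 \E|J-M|&\le20b+3\sqrt M.\label{eq:B}
\end{align}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: total information.} Let $Y=X-U$ be the centroid of $\bigcap_kQ_k(X)$, and let $I_K$ be the entropy \eqref{eq:entropy}. Since $\E\|Y\|^2=n(1+\varepsilon)$,
\[
 I_K\le\frac n2\ln\bigl(2\pi e(1+\varepsilon)\bigr)-\E\ln|S|=\frac n2\ln(1+\varepsilon)+\ell\le M+\ell .
\]
Expand $I_K$ by the chain rule. By symmetry, and because conditioning reduces entropy, the $K$ terms are nonincreasing. The last is the mean of $-\ln\nu(Q_K(X))$, which has the same distribution as $J_1$. Hence
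\begin{equation}\label{eq:meanJ}
 \E J=K\,\E J_1\le M+\ell .
\end{equation}
Applying \eqref{eq:shift} to the unconditioned Gaussian and the joint cell also gives
\begin{equation}\label{eq:mK}
 \E\|m\|^2\le\E\|m_K\|^2\le2\varepsilon I_K\le b .
\end{equation}

\emph{Step 2: proof of \eqref{eq:A}.} Given $X$, the vector $m_K$ is a function of the independent channels $Q_1,\ldots,Q_K$. The conditional mean formed without channel $k$ does not depend on $Q_k$. The Efron--Stein inequality~\cite[Thm.~3.1]{BLM} and symmetry therefore give
\[
 K\,\E\|m_K-m\|^2\ge\E\bigl\|m_K-\E[m_K\mid X]\bigr\|^2 .
\]
The vector $Y-X=-U$ is centered and independent of $X$, and $Y$ is $\F_K$-measurable. So
\[
 \E\ip{m_K-\E[m_K\mid X]}{Y-X}=\E\ip{m_K}{Y}-\E\ip{m_K}{X}=n\varepsilon-\E\|m_K\|^2 .
\]
By the Cauchy--Schwarz inequality, $\E\|U\|^2=n$ and \eqref{eq:mK},
\[
 K\,\E\|m_K-m\|^2\ge\frac{(n\varepsilon-\E\|m_K\|^2)^2}{n}\ge2\varepsilon(M-b).
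\]
Now apply \eqref{eq:shift} to $\nu$ with $A=Q_K(X)$, for which $m_A=m_K$. With \eqref{eq:meanJ}, this gives
\[
 M-b\le M+\ell-\frac K{24}\E\ln(1+J_1),
\]
and \eqref{eq:A} follows because $\ell\le b$.

\emph{Step 3: a lower bound on $J$.} Let $X-U'$ be the centroid of $\bigcap_kQ_k'(X)$. The error $U'$ is distributed as $U$ and is independent of $(\F,X)$. Put
\[
 V=X-m,\qquad\theta=V-U',\qquad T=\ip\theta V-\frac\varepsilon2\|\theta\|^2 .
\]
Condition on $\F$ and on the partitions $Q_1',\ldots,Q_K'$. Then $X$ still has distribution $\nu$, and $\theta$ is determined by the cells $A_k=Q_k'(X)$. By \eqref{eq:subg}, the conditional mean of $e^{T-J}$ is
\[
 \sum_{A_1,\ldots,A_K}\ \prod_k\nu(A_k)\int_{A_1\cap\cdots\cap A_K}e^{\ip\theta{x-m}-\varepsilon\|\theta\|^2/2}\,\nu(dx)
 \ \le\sum_{A_1,\ldots,A_K}\ \prod_k\nu(A_k)\ \le\ 1,
\]
where the sums run over the tuples of cells that have positive probability. Hence $\E(T-J)_+\le1$.

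\emph{Step 4: proof of \eqref{eq:B}.} Expanding $T$ gives
\begin{equation}\label{eq:MT}
 M-T=\bigl(n\varepsilon-\|V\|^2\bigr)+\frac\varepsilon2\|V\|^2+(1-\varepsilon)\ip V{U'}+\frac\varepsilon2\bigl(\|U'\|^2-n\bigr).
\end{equation}
We bound the mean absolute value of each term, using $b\ge1$. For the first, $\|V\|^2=\|X\|^2-2\ip Vm-\|m\|^2$, so \eqref{eq:subg} and \eqref{eq:mK} give the bound $\varepsilon\sqrt{2n}+2\sqrt{\varepsilon b}+b\le4b$. The second contributes at most $n\varepsilon^2/2\le b/2$. By \eqref{eq:subg}, the third contributes at most $\sqrt{n\varepsilon}=\sqrt{2M}$.

For the fourth, let $Z\sim\mathcal N(0,I)$. The relative entropy of $U'$ with respect to $Z$ is $\frac n2\ln(2\pi e)-h(U')$, which is at most $\ell$ by (P1). Also $\E e^{s(\|Z\|^2-n)}\le e^{2ns^2}$ for $|s|\le\frac14$. The variational formula for relative entropy gives
\[
 \frac\varepsilon4\,\E\bigl|\|U'\|^2-n\bigr|\le\ell+\ln\E\exp\Bigl(\frac\varepsilon4\bigl|\|Z\|^2-n\bigr|\Bigr)\le\ell+\ln2+\frac{n\varepsilon^2}8 .
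\]
So the fourth term contributes at most $2b+2\ln2\le\frac72b$.

Altogether $\E|M-T|\le8b+\sqrt{2M}$, and Step~3 gives $\E(M-J)_+\le9b+\sqrt{2M}$. Finally, $\E|J-M|=\E(J-M)+2\E(M-J)_+$, so \eqref{eq:B} follows from \eqref{eq:meanJ}.
\end{IEEEproof}

When the loss is small, \eqref{eq:A} says that most of the sum $J$ comes from a few large terms, while \eqref{eq:B} says that $J$ is nearly constant. These statements conflict when the terms are conditionally independent and each is rarely large.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $n\ge2$ and $K\ge1$, any $K$ independent copies of a translation-invariant channel with convex cells have loss
\[
 L\ge c\,\min\left\{\frac{K\ln n}n,\sqrt{\frac{\ln n}n}\right\}.
\]
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:sphere}, it suffices to treat $n$ larger than an absolute constant. All estimates below are uniform in $K$. Put
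\[
 a=2^{-19}\min\{K\ln n,\sqrt{n\ln n}\}
\]
and suppose, for a contradiction, that $\ell\le a$. For large $n$ we have $1\le a\le n/4$, so Lemma~\ref{lem:key} applies with $\varepsilon=\sqrt{a/n}$. Then $b\le2a$ and $M=\frac12\sqrt{na}$. Define
\[
 \tau=2^{-15}\,\frac{M\ln n}a,\qquad q=\P(J_1>\tau\mid\F,X).
\]
Since $M/a\ge\frac12(n/\ln n)^{1/4}$, we have $\tau\ge n^{1/4}$ for large $n$, and so $\ln(1+\tau)\ge\frac14\ln n$.

The function $x/\ln(1+x)$ is increasing, so \eqref{eq:A} gives
\[
 \E\sum_kJ_k\one\{J_k\le2\tau\}\le\frac{2\tau}{\ln(1+2\tau)}\,96a\le768\cdot2^{-15}M<\frac M{32}.
\]
It also gives $\E q\le384a/(K\ln n)<1/16$. By \eqref{eq:B}, $\E|J-M|\le40a+3\sqrt M=o(M)$. Markov's inequality now shows that, for large $n$, each of the events
\[
 \sum_kJ_k\one\{J_k\le2\tau\}\le\frac M4,\qquad q\le\frac12,\qquad J\ge\frac{3M}4
\]
fails with probability at most $1/8$. When all three hold, the terms exceeding $2\tau$ sum to at least $M/2$. Thus, with probability at least $\frac12$,
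\begin{equation}\label{eq:event}
 q\le\frac12\qquad\text{and}\qquad\sum_kJ_k^2\one\{J_k>2\tau\}\ge\tau M .
\end{equation}

Given $(\F,X)$, let $(\tilde J_k)$ be an independent copy of $(J_k)$. The differences $J_k-\tilde J_k$ are conditionally independent and symmetric. Khintchine's inequality~\cite{Szarek} states that $\E|\sum_k\pm x_k|\ge(\frac12\sum_kx_k^2)^{1/2}$ for independent uniform signs. Therefore
\[
 \E|J-M|\ge\frac12\E\Bigl|\sum_k(J_k-\tilde J_k)\Bigr|\ge\frac1{2\sqrt2}\E\Bigl(\sum_k(J_k-\tilde J_k)^2\Bigr)^{1/2}.
\]
We have $|J_k-\tilde J_k|\ge\frac12J_k\one\{J_k>2\tau\}\one\{\tilde J_k\le\tau\}$. Average over $(\tilde J_k)$, using convexity of the Euclidean norm, and then apply \eqref{eq:event}:
\[
 \E|J-M|\ge\frac1{4\sqrt2}\E\Bigl[(1-q)\Bigl(\sum_kJ_k^2\one\{J_k>2\tau\}\Bigr)^{1/2}\Bigr]
 \ge\frac{\sqrt{\tau M}}{16\sqrt2}=2^{-13}\sqrt{n\ln n}.
\]
On the other hand, $40a+3\sqrt M\le(40\cdot2^{-19}+o(1))\sqrt{n\ln n}$. Since $40\cdot2^{-19}<2^{-13}$, this contradicts \eqref{eq:B} for large $n$.
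\end{IEEEproof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:main}.

\section{Quantizers with One Cell Shape}\label{sec:lattice}

The most direct vector version of the system in~\cite{Goyal} gives every channel the same lattice and an independent dither. Lemma~\ref{lem:key} shows that this needs blocks much longer than the number of channels.

\begin{theorem}\label{thm:lattice}
There is an absolute constant $c'>0$ with the following property. If all cells of a channel are translates of one fixed bounded convex body, then for all $n,K\ge1$ the loss of $K$ independent copies satisfies
\[
 L\ge c'\,\frac Kn\ln\Bigl(1+\frac nK\Bigr).
\]
\end{theorem}

\begin{IEEEproof}
We use the notation of Section~\ref{sec:lower}. Let $P$ be the body, with its centroid at the origin, and let $x=\E[J_1\mid\F]$. We first show that
\begin{equation}\label{eq:reverse}
 \E[\ln(1+J_1)\mid\F]\ge\tfrac18\ln(1+x).
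\end{equation}

Condition on $\F$, and put $f(y)=-\ln\nu(y+P)$. Marginals of log-concave functions are log-concave~\cite{Prekopa}, so $f$ is convex. By (P1), the centroid $Y'$ of $Q_1'(X)$ has density $e^{-f}/|P|$, and $J_1=f(Y')$.

Let $\xi$ be an independent exponential variable with mean $1$. Then $W=J_1+\xi$ has density $e^{-t}|\{f\le t\}|/|P|$, which is log-concave in $t$ by the same theorem. A nonnegative variable with a log-concave density has increasing failure rate and hence satisfies $\E W^2\le2(\E W)^2$~\cite{BP}. Expanding this gives $\E[J_1^2\mid\F]\le2x(1+x)$. Consequently, values of $J_1$ above $4(1+x)$ contribute at most $x/2$ to its mean. So
\[
 \E[\ln(1+J_1)\mid\F]\ge\frac x2\cdot\frac{\ln(5+4x)}{4(1+x)}.
\]
This implies \eqref{eq:reverse}, because $x\ln(5+4x)\ge x\ln(1+x)+x\ge(1+x)\ln(1+x)$.

By \eqref{eq:sphere}, we may again assume that $n$ is large. Put $y=n/K$, $\delta=2^{-28}$ and $a=\delta K\ln(1+y)$, so that $\delta\ln(1+n)\le a\le\delta n$. Suppose that $\ell\le a$, and apply Lemma~\ref{lem:key} with $\varepsilon=\sqrt{a/n}$. Then $a\le2\sqrt\delta\,M$, and for large $n$ \eqref{eq:B} gives
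\[
 \E|Kx-M|\le\E|J-M|\le M/4 .
\]
So $x\ge M/(2K)$ with probability at least $\frac12$. By \eqref{eq:A} and \eqref{eq:reverse},
\[
 96\,\delta\ln(1+y)\ \ge\ \frac1{16}\ln\Bigl(1+\frac{\sqrt\delta}4\sqrt{y\ln(1+y)}\Bigr)\ \ge\ \frac{\sqrt\delta}{128}\ln(1+y).
\]
The last step uses concavity of the logarithm and $\sqrt{y\ln(1+y)}\ge y/\sqrt{1+y}\ge\sqrt{1+y}-1$. The resulting inequality is false for $\delta=2^{-28}$.
\end{IEEEproof}

For $K\ge n$, every dithered lattice thus has loss at least $c'\ln2$, whereas the loss in Theorem~\ref{thm:upper} tends to zero.

\section{Discussion}\label{sec:discussion}

The closest earlier work is~\cite{Goyal}, which supplies the parallel model and the scalar formulas \eqref{eq:goyal}. Theorem~\ref{thm:scalar} adds a matching converse, using a quantile comparison of the kind familiar from reliability theory~\cite{BP}.

For $K=1$, the order $(\ln n)/n$ in \eqref{eq:main} follows from Zador's bounds~\cite{Zador}, and Zamir and Feder~\cite{ZF} showed that lattices attain it. Lemma~\ref{lem:copies} is their Gaussian comparison applied to $N$ channels, so the first term of the upper bound should be regarded as a consequence of known methods. Independently dithered quantizers have also been used for multiple descriptions~\cite{FZ}. {\O}stergaard, Erez and Zamir~\cite{OEZ} analyze $K$ independent encodings through test channels, which corresponds to infinite block length. The contributions here are the upper bound that is uniform in $K$ and the lower bounds.

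Superpositions of partitions have been studied from other directions. Sloane and Beferull-Lozano~\cite{SB} evaluate particular deterministic superpositions of lattice quantizers. Powell and Whitehouse~\cite{PW} bound the error of consistent reconstruction from random projections with uniform noise. Baccelli and O'Reilly~\cite{BO} study compression by Poisson hyperplanes in high dimensions. Letting identical users act with a small probability is the idea behind random access~\cite{Abramson}. The leave-one-out variance bound in Step~2 of Lemma~\ref{lem:key} is akin to those used for Pitman estimators in~\cite{KYBM}.

The results have four limitations. They concern the high-rate limit. The constants in \eqref{eq:main} do not match, and no attempt was made to optimize $c$. The lower bounds are proved only for convex cells. Finally, the construction in Section~\ref{sec:upper} uses the value of $K$, which a dithered uniform quantizer does not need.

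\appendix

\subsection*{Proof of (P1)--(P3)}

Let $\omega$ denote all the partitions, together with any codebooks that generate them, and let $\omega-y$ be its translate. Let $C(\omega)$ be the joint cell of the origin for some of the channels, and suppose that it is almost surely bounded. For every measurable $f\ge0$,
\begin{equation}\label{eq:transport}
 \E f(\omega)=\E\,\frac1{|C(\omega)|}\int_{C(\omega)}f(\omega-y)\,dy .
\end{equation}
Indeed, $y\in C(\omega)$ exactly when $-y\in C(\omega-y)$, and the two cells then have equal volume. By translation invariance, the right side of \eqref{eq:transport} equals
\[
 \int\E\,\frac{\one\{-y\in C(\omega)\}f(\omega)}{|C(\omega)|}\,dy=\E f(\omega).
\]

Moving the origin to $y\in C$ leaves $S$ unchanged and replaces $U$ by $U+y$, which gives (P1). For a decoder with output $z$ on $C$, \eqref{eq:transport} gives $\E\|z\|^2=\E\,|C|^{-1}\int_C\|z-y\|^2dy$. The centroid minimizes the inner integral, which gives (P2).

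For (P3), take $f=\ln(|C|/|C'|)$, where $C'$ is the piece of $C$ containing the origin. The inner average in \eqref{eq:transport} is then the entropy of the relative volumes of the pieces, which is at most $\ln N_{\rm p}$.

\subsection*{Proof of Lemma~\ref{lem:gauss}}

We use Harg\'e's inequality~\cite[Thm.~1.1]{Harge}: if a probability measure $\nu$ with mean $m$ has a log-concave density with respect to a centered Gaussian measure $G$, then
\[
 \int g(x-m)\,\nu(dx)\le\int g\,dG\qquad\text{for every convex }g .
\]
Both parts of \eqref{eq:subg} follow at once.

For \eqref{eq:shift}, the case $t=0$ is trivial. Otherwise let $Z$ be a standard normal variable with density $\phi$, and choose $z$ so that $\P(Z>z)=e^{-t}$. For any unit vector $u$,
\begin{align*}
 \int_A\ip u{x-m}\,\nu(dx)&\le\sqrt\varepsilon\,ze^{-t}+\int\bigl(\ip u{x-m}-\sqrt\varepsilon\,z\bigr)_+\,\nu(dx)\\
 &\le\sqrt\varepsilon\,\bigl(ze^{-t}+\E(Z-z)_+\bigr)=\sqrt\varepsilon\,\phi(z).
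\end{align*}
Hence $\|m_A-m\|\le\sqrt\varepsilon\,\lambda$, where $\lambda=e^t\phi(z)$. It remains to show that $t-\lambda^2/2\ge\frac1{24}\ln(1+t)$.

We have $dt/dz=\lambda$ and $d\lambda/dz=\lambda(\lambda-z)$, so
\[
 \frac d{dt}\Bigl(t-\frac{\lambda^2}2\Bigr)=1-\lambda(\lambda-z)=\operatorname{Var}(Z\mid Z>z).
\]
Both $t$ and $\lambda$ tend to $0$ as $z\to-\infty$. Since the derivative is nonnegative, $\lambda^2\le2t$.

The conditional density of $Z$ given $Z>z$ is at most $\lambda$ if $z\ge0$, and at most $2\phi(0)<1$ if $z<0$. In both cases it is at most $\sqrt{2(1+t)}$. A density bounded by $\beta$ has variance at least $1/(12\beta^2)$. The derivative above is therefore at least $1/(24(1+t))$, and integration completes the proof.

\begin{thebibliography}{99}

\bibitem{Goyal} V.~K. Goyal, ``Scalar quantization with random thresholds,'' \emph{IEEE Signal Process. Lett.}, vol.~18, 2011; arXiv:1105.2062.

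\bibitem{SW} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.

\bibitem{ZF} R.~Zamir and M.~Feder, ``On lattice quantization noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{LZ} T.~Linder and R.~Zamir, ``On the asymptotic tightness of the Shannon lower bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.

\bibitem{Zador} P.~L. Zador, ``Asymptotic quantization error of continuous signals and the quantization dimension,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.

\bibitem{SchW} R.~Schneider and W.~Weil, \emph{Stochastic and Integral Geometry}. Springer, 2008.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.

\bibitem{Szarek} S.~J. Szarek, ``On the best constants in the Khinchin inequality,'' \emph{Studia Math.}, vol.~58, 1976.

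\bibitem{Prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.

\bibitem{BP} R.~E. Barlow and F.~Proschan, \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.

\bibitem{FZ} Y.~Frank-Dayan and R.~Zamir, ``Dithered lattice-based quantizers for multiple descriptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{OEZ} J.~{\O}stergaard, U.~Erez, and R.~Zamir, ``Incremental refinements and multiple descriptions with feedback,'' arXiv:2011.02747.

\bibitem{SB} N.~J.~A. Sloane and B.~Beferull-Lozano, ``Quantizing using lattice intersections,'' arXiv:math/0207147.

\bibitem{PW} A.~M. Powell and J.~T. Whitehouse, ``Error bounds for consistent reconstruction: Random polytopes and coverage processes,'' arXiv:1405.7094.

\bibitem{BO} F.~Baccelli and E.~O'Reilly, ``The stochastic geometry of unconstrained one-bit data compression,'' arXiv:1810.06095.

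\bibitem{Abramson} N.~Abramson, ``The ALOHA system: Another alternative for computer communications,'' in \emph{Proc. AFIPS Fall Joint Computer Conf.}, 1970.

\bibitem{KYBM} A.~M. Kagan, T.~Yu, A.~Barron, and M.~Madiman, ``Contribution to the theory of Pitman estimators,'' \emph{J. Math. Sci.}, vol.~199, 2014.

\bibitem{Harge} G.~Harg\'e, ``A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces,'' \emph{Probab. Theory Related Fields}, vol.~130, 2004.

\end{thebibliography}

\end{document}
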